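# Geometric ergodicity with unbounded weights: non-reversible pseudo-marginal MCMC and the limits of exact sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-marginal Metropolis–Hastings chains with unbounded weights are not geometrically ergodic. We determine how much of this loss is forced by the noise and how much by reversibility. Suppose that the marginal chain is geometrically ergodic and that the law of the weights does not depend on the state. We prove that a geometrically ergodic exact sampler, using a bounded number of estimates per iteration, exists if and only if the weights have an exponential moment. A reversible one exists if and only if they are bounded. The positive result is achieved by a non-reversible modification of the pseudo-marginal algorithm, which uses at most one estimate per iteration and has no additional tuning parameter. For every prescribed bound on the tails of the weights, which may then depend on the state, this algorithm is minimax optimal among all algorithms, up to universal constants. We also obtain geometric rates for products of independent averages, uniformly in the number of factors.

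## 1 Introduction

### 1.1 Motivation

Pseudo-marginal algorithms [4] sample from a density $\pi$ which cannot be evaluated, using nonnegative unbiased estimates $\pi(x)W$ in its place. The target is preserved exactly, but convergence deteriorates. If the weight $W$ is unbounded on a set of states of positive probability, the chain is not geometrically ergodic [4, 5]. Andrieu, Lee, Power and Wang [2] quantified the deterioration with weak Poincaré inequalities, which turn a tail bound on $W$ into a subgeometric rate. Exponential tails, for instance, give the rate $\exp(-c\sqrt n)$.

These results concern one algorithm. They leave open whether the loss is inherent in working with noisy estimates, and what the best possible rate is. This paper answers both questions.

A pseudo-marginal chain which accepts a large weight $w$ has to keep it for about $w$ iterations, since this is how it remains exact. However, the actual holding time is geometrically distributed, and its upper tail is a second source of slow convergence. We remove this second source by attaching a counter to the current estimate. Fresh estimates are subtracted from the counter, and the current estimate is replaced when the counter runs out. We call the result the *countdown algorithm*. Our main results are the following.

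1. If the weights have an exponential moment, the countdown algorithm converges geometrically, at a rate comparable to the spectral gap of the marginal chain (Theorem 8).
2. Without an exponential moment, no exact sampler is geometrically ergodic. With unbounded weights, no reversible exact sampler is. This holds for each weight distribution separately, even for samplers designed with full knowledge of it (Theorems 14–16).
3. For every tail bound, the countdown algorithm attains the minimax number of estimates needed to produce a sample of given accuracy. The comparison is with all algorithms, Markovian or not, and the constants are universal (Theorem 17).

The table shows the resulting worst-case rates when the marginal chain has a spectral gap. The upper bounds in the middle column are those of [2].

| Tail of the size-biased weight | Pseudo-marginal chain; optimal among reversible exact samplers | Countdown algorithm; optimal among all algorithms |
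|---|---|---|
| $\exp(-s^\alpha)$, $\alpha\ge1$ | $\exp(-cn^{\alpha/(1+\alpha)})$ | $\exp(-cn)$ |
| $\exp(-s^\alpha)$, $\alpha<1$ | $\exp(-cn^{\alpha/(1+\alpha)})$ | $\exp(-cn^{\alpha})$ |
| $s^{-k}$ | $n^{-k}$ | $n^{-k}$ |

The closest earlier work is the importance Markov chain of Andral, Douc, Marival and Robert [1], which replicates the states of an instrumental chain, also by means of a counter, and allows estimated weights. With independent proposals it is geometrically ergodic under an exponential moment condition [7]. That method needs a well-behaved chain for an auxiliary distribution which dominates the target, and its moment condition concerns the ratio to that distribution. The countdown algorithm needs only the proposal of the marginal chain, and its condition concerns only the noise. Its basic move can be seen as a two-point version of the allocation rule of Suwa and Todo [21], with the uniform variable kept in the state as in Neal [15].

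Failure of geometric ergodicity with unbounded weights was known for particular reversible algorithms [3, 4, 7]. It can sometimes be avoided by giving up exactness [13]. Lower bounds for arbitrary algorithms are known for approximate rejection sampling [8] and for log-concave sampling with stochastic gradients [9]. The latter work also shows that, for its oracles, light tails permit a cost polylogarithmic in the accuracy.

Our upper bounds assume tail bounds which are uniform in the state, so they do not address the separate obstruction found in [12]. Our lower bounds treat the estimator as a black box, so they do not apply to correlated pseudo-marginal methods (see, e.g., [19]).

Section 2 proves a convergence theorem for non-reversible chains which need not have a spectral gap. Section 3 defines and analyses the countdown algorithm. Section 4 contains the lower bounds and the characterisation of geometric ergodicity. Section 5 treats averages and products of averages. Longer proofs are deferred to the appendices.

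### 1.2 Notation

All measurable spaces are countably generated.

- For a probability measure $\mu$, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are the norm of $\mathrm L^p(\mu)$ and the inner product of $\mathrm L^2(\mu)$. We write $\|f\|_{\rm osc}=\sup f-\inf f$ and $\|\nu-\mu\|_{\rm TV}=\sup_A|\nu(A)-\mu(A)|$.
- For a $\mu$-invariant kernel $K$, the adjoint $K^*$ maps the $\mu$-density of $\nu$ to that of $\nu K$.
- $\mathcal E(T,f)=\langle(\mathrm{Id}-T)f,f\rangle$. In particular $\mathcal E(KK^*,f)=\|f\|_2^2-\|K^*f\|_2^2$.
- $\mathrm{Gap}(K)$ is the infimum of $\mathcal E(K,f)/\mathrm{Var}_\mu(f)$.
- $K$ is *geometrically ergodic* if there is $r<1$ such that $\|K^n(z,\cdot)-\mu\|_{\rm TV}=O(r^n)$ for $\mu$-almost every $z$.

We use three standard facts [11, 14, 16, 17].

- **(F1)** If $K$ is geometrically ergodic, there are $\mathcal V\ge1$ with $\mu(\mathcal V)<\infty$, $C_1<\infty$ and $r\in(0,1)$ such that, for $\mu$-almost every $z$, $|K^nf(z)-\mu(f)|\le C_1r^n\mathcal V(z)$ for all $n$ and all $|f|\le\mathcal V$.
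- **(F2)** A reversible geometrically ergodic kernel has $\mathrm{Gap}(K)>0$.
- **(F3)** An irreducible aperiodic kernel with invariant probability $\mu$ converges in total variation from $\mu$-almost every point. It is geometrically ergodic if it converges geometrically from $\mu(\cdot\mid S)$ for some small set $S$ with $\mu(S)>0$, and such small sets exist.

## 2 Poincaré inequalities on a core

The chains considered below can converge geometrically without a spectral gap. We analyse them by combining a Poincaré inequality on part of the space with a drift towards that part. Throughout this section $K$ is a $\mu$-invariant kernel on a space $\mathsf E$.

**Definition 1.** Let $0<2\theta\le\kappa\le1$. A set $\mathsf C$ and a function $\varphi:\mathsf E\to[1,\infty)$ with $\varphi=1$ on $\mathsf C$ form a *$(\kappa,\theta)$-core* for $K$ if:

- **(C1)** $\kappa\inf_{c}\int_{\mathsf C}(f-c)^2\,d\mu\le\mathcal E(KK^*,f)$ for all $f\in\mathrm L^2(\mu)$;
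- **(C2)** $K\varphi\le1+\theta$ on $\mathsf C$, and $K\varphi\le(1-\theta)\varphi$ on $\mathsf C^\complement$;
- **(C3)** $\int_{\mathsf C^\complement}\varphi\,d\mu\le\mu(\mathsf C)/4$.

Condition (C3) implies $\mu(\mathsf C)\ge4/5$ and $\mu(\varphi)\le5/4$. The first lemma is a discrete-time form of the Lyapunov–Poincaré argument of Bakry, Cattiaux and Guillin [6].

**Lemma 2.** *If $K$ has a $(\kappa,\theta)$-core and $0\le h\le H$, then $\|(K^*)^nh-\mu(h)\|_1\le He^{-\theta n/4}$.*

*Proof.* For bounded $f$ let $\Phi(f)=\inf_c\int(f-c)^2\varphi\,d\mu$. We claim that $\Phi(K^*f)\le(1-\theta/2)\Phi(f)$. After subtracting a constant, we may assume that $\int f\varphi\,d\mu=0$, so that $\Phi(f)=\int f^2\varphi\,d\mu$. Since $K^*(f^2)-(K^*f)^2\ge0$ and $\varphi\ge1$,
$$
\begin{aligned}
\Phi(K^*f)&\le\int\varphi K^*(f^2)\,d\mu-\int\big[K^*(f^2)-(K^*f)^2\big]d\mu\\
&=\int f^2K\varphi\,d\mu-\mathcal E(KK^*,f)\\
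&\le(1-\theta)\Phi(f)+2\theta\int_{\mathsf C}f^2d\mu-\mathcal E(KK^*,f).
\end{aligned}
$$
By Cauchy–Schwarz and (C3), $(\int_{\mathsf C}f\,d\mu)^2=(\int_{\mathsf C^\complement}f\varphi\,d\mu)^2\le\Phi(f)\mu(\mathsf C)/4$. Hence
$$
\int_{\mathsf C}f^2d\mu=\inf_c\int_{\mathsf C}(f-c)^2d\mu+\frac{(\int_{\mathsf C}f\,d\mu)^2}{\mu(\mathsf C)}\le\frac{\mathcal E(KK^*,f)}{\kappa}+\frac{\Phi(f)}4 .
$$
The claim follows because $2\theta\le\kappa$. To conclude, use $\|f-\mu(f)\|_1^2\le\Phi(f)$ and $\Phi(h)\le\mu(\varphi)H^2/4\le H^2$. ∎

The next result shows that the size of the initial density is forgotten at the faster rate $\kappa$. Its proof bounds the probability of staying in a moving small set; see [20] for a related use of moving sets.

**Theorem 3.** *If $(\mathsf C,\varphi)$ is a $(\kappa,\theta)$-core for $K$, then for every probability $\nu\ll\mu$ and every $n$,*
$$
\|\nu K^n-\mu\|_{\rm TV}\le2\Big\|\frac{d\nu}{d\mu}\Big\|_2e^{-\kappa n/32}+4\nu(\varphi)e^{-\theta n/8}.
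$$

*Proof.* Let $(Z_t)$ be the chain started from $\nu$, let $h_t$ be the density of $Z_t$, and put $A_t=\{h_t>4\}$. Then $\mu(A_t)\le1/4$. Let $N_n=\#\{0\le t<n:Z_t\in\mathsf C\}$, and let $\Omega_n$ be the event that $Z_t\in A_t$ for all $t\le n$. Iterating the inequality $(h_{t+1}-4)_+\le\mathbb I_{A_{t+1}}K^*[(h_t-4)_+]$ gives
$$
e_n:=\int(h_n-4)_+\,d\mu\le\mathbb P(\Omega_n).
$$

If $f$ vanishes outside a set of measure at most $1/4$, then $(\int_{\mathsf C}f\,d\mu)^2/\mu(\mathsf C)\le\frac12\int_{\mathsf C}f^2d\mu$. By (C1), such an $f$ satisfies
$$
\|K^*f\|_2^2\le\|f\|_2^2-\frac\kappa2\int_{\mathsf C}f^2d\mu\le\|e^{-\kappa\mathbb I_{\mathsf C}/4}f\|_2^2 .
$$
Define $f_0=\mathbb I_{A_0}h_0$ and $f_{t+1}=\mathbb I_{A_{t+1}}K^*(e^{\kappa\mathbb I_{\mathsf C}/4}f_t)$. The last display shows that $\|f_t\|_2$ is nonincreasing. Therefore
$$
\mathbb E\big[e^{\kappa N_n/4};\Omega_n\big]=\mu(f_n)\le\|h_0\|_2 .
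$$

By (C2), $\varphi(Z_t)e^{\theta(t-2N_t)}$ is a supermartingale, so $\mathbb P(N_n<n/4)\le\nu(\varphi)e^{-\theta n/2}$. Combining the two bounds,
$$
e_n\le\|h_0\|_2e^{-\kappa n/16}+\nu(\varphi)e^{-\theta n/2}.
$$
Lemma 2, applied to $h_n\wedge4$, gives $\|\nu K^{2n}-\mu\|_{\rm TV}\le e_n+2e^{-\theta n/4}$. The distance to $\mu$ is nonincreasing in time, so the result follows on replacing $n$ by $\lfloor n/2\rfloor$. ∎

## 3 The countdown algorithm

Let $\pi$ be a probability density on $\mathsf X$ and $q$ a proposal kernel. The *marginal kernel* $P$ is the Metropolis–Hastings kernel with acceptance probability $1\wedge\mathfrak r(x,y)$, where
$$
\mathfrak r(x,y)=\frac{\pi(dy)q(y,dx)}{\pi(dx)q(x,dy)}.
$$
We assume that $\mathrm{Gap}(P)\ge\lambda$ for some $\lambda\in(0,1]$.

A call to the estimator at $x$ returns $\pi(x)W$, up to a fixed unknown factor. The weight $W\sim Q_x$ is nonnegative, has mean one, and is drawn afresh at each call. Its size-biased law is $\tilde\pi_x(dw)=wQ_x(dw)$. Conditions on $Q_x$ are imposed only where $\pi(x)>0$.

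### 3.1 Definition and basic properties

We add a counter $v$ to the usual pseudo-marginal state $(x,w)$. Let $\mathsf E=\{(x,w,v):\pi(x)>0,\ 0<v\le w\}$ and
$$
\mu(dx,dw,dv)=\pi(dx)\mu_x(dw,dv),\qquad\mu_x(dw,dv)=Q_x(dw)\,\mathbb I\{0<v\le w\}\,dv .
$$
Under $\mu$ we have $x\sim\pi$ and $w\sim\tilde\pi_x$, and $v$ is uniform on $(0,w]$.

**Definition 4.** The *countdown kernel* is $K=\frac14(\mathrm{Id}+\tilde P+G+R)$, where the moves from $(x,w,v)$ are as follows.

- **Pseudo-marginal move $\tilde P$.** Draw $y\sim q(x,\cdot)$ and $u\sim Q_y$. With probability $1\wedge\{\mathfrak r(x,y)u/w\}$, move to $(y,u,v')$ with $v'$ uniform on $(0,u]$. Otherwise stay.
- **Refreshment $G$.** Do the same with $y=x$ and $\mathfrak r=1$.
- **Countdown $R$.** Draw $u\sim Q_x$. If $u<v$, move to $(x,w,v-u)$. Otherwise move to $(x,u,v+(u-w)_+)$.

To implement the algorithm, one stores the current estimate and keeps the counter in the same units. No move then requires the value of $\pi(x)$.

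**Lemma 5.** *$K$ leaves $\mu$ invariant, and $\mathcal E(KK^*,f)\ge\frac18\{\mathcal E(\tilde P,f)+\mathcal E(G,f)\}$ for all $f\in\mathrm L^2(\mu)$.*

*Proof.* The kernels $\tilde P$ and $G$ are Metropolis–Hastings kernels for $\mu$. For $R$, fix $x$ and let $f(w,v)\ge0$. A translation in $v$ gives
$$
\mu_x(Rf)=\iint Q_x(dw)Q_x(du)\Big[\int_0^{w-w\wedge u}f(w,s)\,ds+\int_{u-w\wedge u}^uf(u,s)\,ds\Big].
$$
Exchanging $w$ and $u$ in the second term shows that this equals $\mu_x(f)$.

Write $K=\frac14\mathrm{Id}+\frac34L$. Since $L^*$ is a contraction, expanding the square gives $\|K^*f\|_2^2\le\|f\|_2^2-\frac38\mathcal E(L,f)$. The inequality follows because $\mathcal E(R,f)\ge0$. ∎

**Remark 6.** At equilibrium, $R$ and $G$ both replace $w$ by $u$ with probability $1\wedge u/w$. They differ in how successive decisions are related. Under $G$ these are independent, whereas under $R$ the weight is replaced as soon as the fresh weights add up to $v$.

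### 3.2 Geometric convergence

For the analysis of heavy tails we include a cut-off $b\le\infty$. Let $K_b$ be obtained from $K$ by replacing each drawn weight $u>b$ by $0$, which leaves the state unchanged. Let $\mu_b=\mu(\cdot\mid w\le b)$. The proof of Lemma 5 does not use the mean of $Q_x$, so it applies to $(K_b,\mu_b)$.

**Proposition 7.** *Let $1\le V\le b\le\infty$ and $0<\zeta\le\lambda/(5V)$. Suppose that for all $x$,*
$$
\tilde\pi_x(W>V)\le\frac1{20},\qquad\int_{(V,b]}e^{2\zeta w}\,\tilde\pi_x(dw)\le\frac1{20}.\tag{1}
$$
*Put $\mathsf C=\{w\le V\}$, $g=(v+V)\mathbb I\{w>V\}$ and $\varphi=e^{\zeta g}$. Then $(\mathsf C,\varphi)$ is a core for $K_b$, with $\kappa=\lambda/(10V)$ and $\theta=\zeta/10$.*

*Proof.* Conditions (C1) and (C3) are homogeneous in the measure, so we work with the unnormalised restriction of $\mu$ to $\{w\le b\}$.

*(C1).* Let $\bar f(x)$ be the mean of $f$ under $\mu_x(\cdot\mid\mathsf C)$. For $u,w\le V$,
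$$
1\wedge(\mathfrak ru/w)\ge(1\wedge\mathfrak r)(1\wedge u/w)\ge(1\wedge\mathfrak r)\,u/V,
$$
the first step being the comparison used in [2]. Between points of $\mathsf C$, therefore, $G$ dominates $V^{-1}\mu_x$ and $\tilde P$ dominates $V^{-1}q(x,dy)(1\wedge\mathfrak r)\mu_y$. Since $\mu_x(\mathsf C)\ge0.95$, Jensen's inequality gives
$$
\mathcal E(G,f)\ge\frac{0.95}V\int_{\mathsf C}(f-\bar f)^2d\mu,\qquad\mathcal E(\tilde P,f)\ge\frac{0.95^2}V\mathcal E(P,\bar f)\ge\frac{0.95^2\lambda}V\mathrm{Var}_\pi(\bar f).\tag{2}
$$
Moreover,
$$
\int_{\mathsf C}(f-\pi(\bar f))^2d\mu\le\int_{\mathsf C}(f-\bar f)^2d\mu+\mathrm{Var}_\pi(\bar f).
$$
Lemma 5 now gives (C1), since $0.95^2/8\ge1/10$.

*(C2).* Consider a move in which the weight $u$ is drawn.

- If $u\le V$, none of the moves increases $g$.
- If $u>V$, each move increases $g$ by at most $u+V\le2u$.
- If $u\le V<w$, the move $R$ decreases $g$ by at least $u$. Indeed, either $v$ falls by $u$, or the chain enters $\mathsf C$ and $g$ falls by $v+V$.

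We have $e^{2\zeta u}-1\le2\zeta ue^{2\zeta u}$ for all $u$, and $1-e^{-\zeta u}\ge\zeta ue^{-1/5}$ for $u\le V$. With (1), this gives
$$
\frac{K_b\varphi}\varphi\le1+\frac34\cdot\frac{2\zeta}{20}-\frac{0.95\,e^{-1/5}}4\,\zeta\,\mathbb I_{\mathsf C^\complement}\le1+0.075\,\zeta-0.19\,\zeta\,\mathbb I_{\mathsf C^\complement}.
$$

*(C3).* Outside $\mathsf C$ we have $\varphi\le e^{2\zeta w}$. The integral in (C3) is thus at most $1/20$, by (1). ∎

Call a probability $\nu$ on $\mathsf E$ an *$M$-start* if $\nu\le2\,\nu_0(dx)\mu_x(dw,dv)$ for some probability $\nu_0\le M\pi$. An $M$-start supported on $\{w\le b\}$ has $\|d\nu/d\mu_b\|_2\le\sqrt{2M}$ and, under (1), $\nu(\varphi)\le2.1$. Theorem 3 then gives
$$
\|\nu K_b^n-\mu_b\|_{\rm TV}\le3\sqrt M\,e^{-\lambda n/(320V)}+9e^{-\zeta n/80}.\tag{3}
$$

**Theorem 8.** *Suppose that $\tilde\pi_x(e^{W/B})\le2$ for all $x$. Let $V\ge1$ satisfy $\tilde\pi_x(W>V)\le1/40$ for all $x$; one may always take $V=5B$. Then, for every $M$-start $\nu$,*
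$$
\|\nu K^n-\mu\|_{\rm TV}\le3\sqrt M\,e^{-\lambda n/(320V)}+9e^{-\zeta n/80},\qquad\zeta=\frac\lambda{5V}\wedge\frac1{80B}.
$$
*If $P$ is also $\pi$-irreducible, then $K$ is geometrically ergodic.*

*Proof.* By Jensen's inequality, $\tilde\pi_x(e^{2\zeta W})-1\le2^{2\zeta B}-1\le1/40$. Thus (1) holds with $b=\infty$, and the bound is (3). The choice $V=5B$ is justified by Markov's inequality.

Suppose that $P$ is irreducible. A proposal which $P$ can accept is also accepted by $\tilde P$ with positive probability. One step of $G$ reaches every set of positive $\mu_x$-measure. Hence $K$ is $\mu$-irreducible, and it is aperiodic because $K\ge\mathrm{Id}/4$. Theorem 3 gives geometric convergence from every initial law with bounded density, so (F3) applies. ∎

Accuracy $\epsilon$ is therefore reached after $O\big(V\lambda^{-1}\log(M/\epsilon)+B\log(1/\epsilon)\big)$ iterations. The typical weight $V$ multiplies the cost of the marginal chain, while the tail scale $B$ only adds to it.

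### 3.3 General tails

Let $V\ge1$, and let $\beta:[V,\infty)\to[0,1/40]$ be nonincreasing with limit $0$. We now assume only that
$$
\tilde\pi_x(W>s)\le\beta(s)\qquad\text{for all }x\text{ and all }s\ge V.\tag{4}
$$
Every uniformly integrable family of weights satisfies such a bound.

**Definition 9.** For $\epsilon\in(0,1)$, let
$$
S(\epsilon)=\inf\big\{b\ge V:\ \beta(s)\le\epsilon^{s/b}\text{ for all }s\in[V,b]\big\}.
$$

This quantity is finite. Since $\beta$ is nonincreasing, every $b>S(\epsilon)$ has the defining property.

We also specify an initialisation which requires only a distribution $\nu_0$ on $\mathsf X$. Draw $x\sim\nu_0$, set $w=0$, and perform $n$ steps of $G$, with the convention that any $u>0$ is accepted when $w=0$. Then perform $n$ steps of $K$ and output the final value of $x$. If $w$ is still zero after the first stage, output $x$ at once. This *run of length $n$* makes at most $2n$ calls.

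**Theorem 10.** *There is a universal constant $C$ with the following property. Assume (4), and let $\nu_0\le M\pi$ and $\epsilon\le1/300$. If*
$$
n\ge C\,\mathsf T(\epsilon),\qquad\text{where}\qquad\mathsf T(\epsilon):=\frac V\lambda\log\frac M\epsilon+S(\epsilon),
$$
*then the output of the run of length $n$ is within $C\epsilon$ of $\pi$ in total variation.*

**Example 11.** Let $\epsilon\le1/40$ and $\ell=\log(1/\epsilon)/\log40$. In both cases below it suffices to check Definition 9 at $s=V$ and $s=b$.

- If $\beta(s)=40^{-(s/V)^\alpha}$, then $S(\epsilon)=V\ell^{\,1\vee(1/\alpha)}$.
- If $\beta(s)=(V/s)^k/40$, then $S(\epsilon)=V\{\ell\vee(40\epsilon)^{-1/k}\}$.

These give the last column of the table in Section 1.1.

## 4 The limits of exact sampling

An *oracle* is a family $O=(O_x)$ of laws on $[0,\infty)$ whose means are proportional to a probability density $\pi_O$. A call at $x$ returns a fresh draw from $O_x$. In the notation of Section 3, $O_x$ is the law of the estimate at $x$.

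**Definition 12.** A *sampler with $m$ calls* consists of a state space, an initial law $\nu$, a map $X$ from the state space to $\mathsf X$, and a randomised transition rule which makes at most $m$ adaptively chosen calls. Running the rule with oracle $O$ gives a Markov kernel $K_O$. Let
$$
\mathcal N(O)=\{O':\tfrac12O_x\le O'_x\le2O_x\text{ for all }x\}.
$$
The sampler is *exact near $O$* if, for every $O'\in\mathcal N(O)$, the laws $\nu K_{O'}^n$ converge in total variation to a law $\mu_{O'}$ under which $X\sim\pi_{O'}$. It is *reversible* if, in addition, each such $K_{O'}$ is $\mu_{O'}$-reversible.

The state space is arbitrary, and the sampler may be designed with full knowledge of $O$. It is required only to remain correct for nearby oracles. Without some such requirement it could ignore the oracle altogether.

### 4.1 Necessity of exponential moments

Fix $O$, with target $\pi$ and weight laws $Q_x$. Fix a set $A$ with $\chi:=\pi(A)\pi(A^\complement)>0$. For $w\ge2$ put
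$$
p(w)=\frac12\inf_{x\in A}Q_x(W>w)\le\frac1{2w}.
$$
Our bounds rest on the following observation. Thinning the weights above $w$ changes each transition by an amount of order $p(w)$, but it changes the target by an amount of order at least $wp(w)$.

**Lemma 13.** *Consider a sampler with $m$ calls which is exact near $O$, and suppose that $p=p(w)>0$. There is $O'\in\mathcal N(O)$ such that, writing $(K,\mu)$ and $(K',\mu')$ for the kernels and limits under $O$ and $O'$:*

1. *$K'\le(1-p)^{-m}K$, and hence $\|K(z,\cdot)-K'(z,\cdot)\|_{\rm TV}\le mp$ for all $z$;*
2. *$\|\mu-\mu'\|_{\rm TV}\ge\chi p(w-1)$;*
3. *$\mu$ and $\mu'$ have the same null sets.*

The proof of the next theorem uses a perturbation estimate of the type found in [10, 18].

**Theorem 14.** *Suppose that a sampler with $m<\infty$ calls is exact near $O$ and that $K_O$ is geometrically ergodic. Then $p(w)\le Ce^{-cw}$ for some $C,c>0$ and all $w\ge2$.*

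*Proof.* Take $\mathcal V$, $C_1$ and $r$ from (F1), and choose $j$ with $C_1r^j\le1/2$. Then $K^j\mathcal V\le\mathcal V/2+\mu(\mathcal V)$ almost everywhere. Let $w$ be so large that $(1-p)^{-mj}\le3/2$. We may assume $p>0$. By Lemma 13, $\mathcal V$ is finite $\mu'$-almost everywhere and
$$
(K')^j\mathcal V\le\tfrac34\mathcal V+\tfrac32\mu(\mathcal V)\qquad\mu'\text{-almost everywhere.}
$$
Iterating and using invariance, we get for all $k$ and $l$ that
$$
\mu'(\mathcal V\wedge k)\le\mu'\big(\{(3/4)^l\mathcal V+6\mu(\mathcal V)\}\wedge k\big).
$$
Letting $l\to\infty$ and then $k\to\infty$ gives $\mu'(\mathcal V)\le6\mu(\mathcal V)$. Consequently, for every $n$,
$$
\chi p(w-1)\le\|\mu'(K')^n-\mu'K^n\|_{\rm TV}+\|\mu'K^n-\mu\|_{\rm TV}\le nmp+6C_1\mu(\mathcal V)r^n .
$$
Take $n=\lceil\log p/\log r\rceil$ and divide by $p$. This yields $w\le C'\{1+\log(1/p)\}$, with $C'$ independent of $w$. ∎

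### 4.2 Reversible case

For reversible samplers, the logarithm in the preceding argument disappears.

**Theorem 15.** *Consider a reversible sampler with $m$ calls which is exact near $O$.*

1. *Whenever $p(w)>0$,*
$$
\mathrm{Gap}(K_O)\le\frac{2m}{\chi(w-1)}.
$$
*In particular, if $p(w)>0$ for all $w$, then $K_O$ is not geometrically ergodic.*

2. *Suppose that there are $n_0$ and $\gamma$ such that, for all $O'\in\mathcal N(O)$, all $n$ and all bounded $f$,*
$$
\|\nu K_{O'}^{n_0}-\mu_{O'}\|_{\rm TV}\le\frac1{16},\qquad\|K_{O'}^nf-\mu_{O'}(f)\|_{\mathrm L^2(\mu_{O'})}^2\le\gamma(n)\|f\|_{\rm osc}^2 .
$$
*Then, for all $n$ and all $w\ge4mn_0\vee44m/\chi$,*
$$
\gamma(n)\ge\frac\chi{11}\,wp(w)\exp\Big(-\frac{88mn}{\chi w}\Big).
$$

*Proof.* We may assume $p>0$. Use the notation of Lemma 13, and let $h=d\mu'/d\mu$ and $\tau=\|\mu-\mu'\|_{\rm TV}$. The measure $F=\mu\otimes K$ is symmetric. The measure $\mu'\otimes K=h(z)F(dz,dz')$ is within $mp$ of the symmetric measure $\mu'\otimes K'$. It is therefore within $2mp$ of its own transpose $h(z')F(dz,dz')$. With $A_s=\{h<s\}$, this says that
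$$
\int_0^\infty F(A_s\times A_s^\complement)\,ds=\frac12\int|h(z)-h(z')|\,F(dz,dz')\le2mp.\tag{5}
$$

(1) We have $F(A_s\times A_s^\complement)=\mathcal E(K,\mathbb I_{A_s})\ge\mathrm{Gap}(K)\mu(A_s)\mu(A_s^\complement)$. Also,
$$
\int_0^\infty\mu(A_s)\mu(A_s^\complement)\,ds=\frac12\iint|h(z)-h(z')|\,\mu(dz)\mu(dz')\ge\tau .
$$
Thus $\tau\,\mathrm{Gap}(K)\le2mp$. Now use Lemma 13(2) and (F2).

(2) Comparing the two chains at time $n_0$ gives $\tau\le1/8+n_0mp\le1/4$. Hence $\mu(h<1)+\mu'(h>1)\le5/4$. The derivation of (5) is symmetric in the two chains, so after exchanging them if necessary we may assume $\mu(h<1)\le5/8$.

Since $\int_0^1\mu(A_s)\,ds=\tau$, inequality (5) shows that some $s\in(0,1)$ satisfies
$$
\mu(A_s)-\frac\tau{4mp}F(A_s\times A_s^\complement)\ge\frac\tau2 .
$$
Let $f=\mathbb I_{A_s}-\mu(A_s)$. Using $\tau\ge\chi pw/2$, we find
$$
\|f\|_2^2\ge\frac38\mu(A_s)\ge\frac{\chi pw}{11},\qquad\frac{\mathcal E(K,f)}{\|f\|_2^2}\le\frac{32mp}{3\tau}\le\frac{22m}{\chi w}\le\frac12 .
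$$
Jensen's inequality for the spectral measure of $f$ gives $\|K^nf\|_2^2\ge\|f\|_2^2\{1-22m/(\chi w)\}^{2n}$. Finally, $1-t\ge e^{-2t}$ on $[0,1/2]$. ∎

If $\log p(w)\asymp-w^\alpha$, the choice $w\asymp n^{1/(1+\alpha)}$ gives $\gamma(n)\ge\exp(-Cn^{\alpha/(1+\alpha)})$. If $wp(w)\asymp w^{-k}$, the choice $w\asymp n$ gives $\gamma(n)\ge cn^{-k}$. These are the rates obtained in [2], which therefore cannot be improved by any reversible exact sampler.

For a reversible chain, $\langle g,K^{2n}f\rangle=\langle K^ng,K^nf\rangle$. The best function $\gamma$ thus also describes convergence in total variation from bounded initial densities, so the two columns of the table are comparable.

### 4.3 Characterisation of geometric ergodicity

**Theorem 16.** *Suppose that the marginal kernel $P$ is $\pi$-irreducible and geometrically ergodic, that $0<\pi(A)<1$ for some set $A$, and that $Q_x=Q$ for all $x$. Consider samplers which make a bounded number of calls per transition and are exact near $O$.*

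1. *One of them is geometrically ergodic under $O$ if and only if $\int e^{tw}Q(dw)<\infty$ for some $t>0$. In that case the countdown algorithm is one.*
2. *A reversible one is geometrically ergodic under $O$ if and only if $Q$ has bounded support.*

*Proof.* Necessity follows from Theorems 14 and 15.

For sufficiency, start the countdown algorithm at $x\sim\pi$ with no estimate. Make one call at $x$ per transition until the answer is positive, and then draw the counter uniformly. For every $O'\in\mathcal N(O)$, the law at this moment is absolutely continuous with respect to $\mu_{O'}$. The targets $\pi_{O'}$ and $\pi$ are equivalent, so $K_{O'}$ is irreducible and aperiodic as in the proof of Theorem 8. By (F3), the sampler is exact near $O$.

By (F2), $P$ has a spectral gap. If $Q$ has an exponential moment, then $\tilde\pi_x(e^{W/B})\le2$ for large $B$, and Theorem 8 proves (1).

If $Q$ has bounded support, replace $R$ by $\mathrm{Id}$. The resulting sampler is reversible and exact near $O$. With $V$ an upper bound for $W$, inequality (2) shows that $\mathsf C=\mathsf E$ and $\varphi=1$ form a core. Theorem 3 and (F3) then prove (2). ∎

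### 4.4 Optimality among all algorithms

We now drop both the Markov structure and exactness. Fix $\lambda$, $M$, $V$ and $\beta$. Given $(\mathsf X,q,\nu_0)$, call an oracle *admissible* if its marginal kernel has gap at least $\lambda$, its target satisfies $\nu_0\le M\pi$, and (4) holds.

Let $n_*(\epsilon)$ be the least $n$ with the following property: for every $(\mathsf X,q,\nu_0)$, some randomised algorithm making at most $n$ adaptive calls has output within $\epsilon$ of the target in total variation, for every admissible oracle. The algorithm knows $\mathsf X$, $q$, $\nu_0$ and all the parameters, and only calls are counted.

**Theorem 17.** *There is a universal constant $C$ such that, for all $\lambda\le1/200$, $M\ge3$, $V\ge2$, $\epsilon\le1/300$ and all tail bounds $\beta$,*
$$
n_*(C\epsilon)\le C\,\mathsf T(\epsilon),\qquad n_*(\epsilon/C)\ge\mathsf T(\epsilon)/C,
$$
*where $\mathsf T(\epsilon)=V\lambda^{-1}\log(M/\epsilon)+S(\epsilon)$.*

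The upper bound is attained by the countdown algorithm, whose moves use none of $\lambda$, $M$, $V$, $\beta$ or $\epsilon$.

## 5 Application to averaged estimators

### 5.1 The effect of averaging

By Theorem 15, no fixed number of estimates per iteration makes a reversible sampler geometrically ergodic when $Q_x=Q$ has unbounded support. For the countdown algorithm, our bound on the geometric rate improves linearly in the number of estimates until it is of order $\lambda$.

**Proposition 18.** *Suppose that $\tilde\pi_x(e^{W/B})\le2$ for all $x$, and replace each estimate by an average of $N$ independent copies. Then the corresponding countdown kernel satisfies, from every $M$-start,*
$$
\|\nu K^n-\mu\|_{\rm TV}\le12\sqrt M\exp\Big(-\frac{\lambda n}{6400(3+B/N)}\Big).
$$

### 5.2 Products of averages

In latent variable models the estimate is often a product of $T$ independent factors, each an average of $N$ terms. When $N$ is proportional to $T$, the weight $W=\prod_tW_t$ is typically close to lognormal. A lognormal law has no exponential moment, so Theorem 16 rules out geometric ergodicity in the lognormal model. The conclusion changes if the factors are observed separately.

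Give each factor its own weight and counter $(w_t,v_t)$, and let $\mu=\pi(dx)\bigotimes_t\mu_{x,t}$. Let $\tilde P$ propose $y$ and all the factors together, accept with probability $1\wedge\{\mathfrak r\prod_tu_t/w_t\}$, and redraw the counters on acceptance. Let $G$ and $R$ act on all the factors independently and simultaneously. Define $K$ as before.

**Proposition 19.** *Suppose that, for all $x$ and $t$, $W_t$ is an average of $N$ independent copies of a variable $\omega\ge0$ with mean one and $\mathbb E[\omega e^{\omega/B}]\le2$. The law of $\omega$ may depend on $x$ and $t$. If $N\ge20BT$, then for every $\nu\le M\mu$,*
$$
\|\nu K^n-\mu\|_{\rm TV}\le7Me^{-\lambda n/5000}.
$$

The budget needed for accuracy $\epsilon$ is thus $nN=O(BT\lambda^{-1}\log(M/\epsilon))$, with $N$ independent of $\epsilon$. For the standard chain in the lognormal model, the optimised bound of [2, Section 4.5] has a squared logarithm and requires $N$ to grow with the accuracy. Proposition 19 uses the independence of the factors, and does not cover particle filters.

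## Appendix A. Proofs for Section 3

*Proof of Theorem 10.* Let $L=\log(1/\epsilon)$ and $C_0=16000$. Suppose that $n>C_0S(\epsilon)$ and $n\ge400V\lambda^{-1}\log(M/\epsilon)$. Put
$$
b=\frac n{C_0},\qquad\zeta=\frac\lambda{5V}\wedge\frac L{200b}.
$$
Then $\beta(s)\le e^{-sL/b}$ on $[V,b]$, and in particular $\beta(b)\le\epsilon$. Integration by parts gives
$$
\int_{(V,b]}e^{2\zeta w}\tilde\pi_x(dw)\le e^{2\zeta V}\beta(V)+\int_V^b2\zeta e^{2\zeta s}\beta(s)\,ds\le\frac{e^{2/5}}{40}+\frac1{99}<\frac1{20}.
$$
So (1) holds. Since $\zeta n/80\ge L$, the right-hand side of (3) is at most $12\epsilon$.

*The first stage.* Given $x$, couple this stage with a second $G$-chain started from $\mu_x(\cdot\mid w\le V)$. Use the same proposal $u$, the same new counter and the same uniform variable $\xi$, accepting when $u>0$ and $u\ge\xi w$.

Until a step with $u\ge\xi V$ occurs, both weights remain at most $V$. At that step both chains accept, and they coalesce. Each step is of this kind with probability $\mathbb E[1\wedge W/V]\ge39/(40V)$. The chains have therefore coalesced by time $n$ except with probability at most $\epsilon$.

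By invariance, the law of the second chain is always at most $\frac{40}{39}\mu_x$. Its joint law with $x$ at time $n$ gives mass at most $2\epsilon$ to $\{w>b\}$, and conditioning on $\{w\le b\}$ produces an $M$-start $\nu$. The first stage thus ends within $3\epsilon$ of $\nu$.

*The second stage.* The chains with kernels $K$ and $K_b$ can be coupled to agree until a weight above $b$ is drawn. Within $n$ steps this has probability at most $n\beta(b)/b\le C_0\epsilon$. Also $\|\mu_b-\mu\|_{\rm TV}\le\epsilon$. Together with (3), the total error is at most $(C_0+16)\epsilon$. ∎

## Appendix B. Proofs for Section 4

*Proof of Lemma 13.* Leave the oracle unchanged outside $A$. For $x\in A$, replace the law of $W$, without renormalising its mean, by
$$
Q'_x=\frac{Q_x-p\,Q_x(\cdot\mid W>w)}{1-p}.
$$
Then $\frac12Q_x\le Q'_x\le(1-p)^{-1}Q_x$. It follows that $O'\in\mathcal N(O)$ and $2^{-m}K\le K'\le(1-p)^{-m}K$, which gives (1).

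Put $s=p(w-1)$ and $a=\pi(A)$. For $x\in A$, the mean of $Q'_x$ is at most $(1-pw)/(1-p)\le1-s$. Hence
$$
\pi(A)-\pi_{O'}(A)\ge a-\frac{a(1-s)}{1-as}\ge a(1-a)s,
$$
which gives (2).

For (3), note that $K$ and $K'$ have the same absorbing sets, and that $\nu K^n$ and $\nu(K')^n$ have the same null sets. Let $\mu(N)=0$, and define
$$
H=\{z:K^j(z,N)=0\text{ for all }j\ge0\},\qquad H'=\{z:(K')^j(z,H)=0\text{ for all }j\ge0\}.
$$
These sets are absorbing and disjoint, and $\mu(H)=1$. The sequence $\nu K^n(H')$ is nondecreasing with limit $\mu(H')=0$, so it vanishes identically. Thus $\nu(K')^n(H')=0$ for all $n$, and $\mu'(H')=0$.

Since $H$ is absorbing and $\mu'$ is invariant, $\mu'$-almost every point outside $H$ belongs to $H'$. Therefore $\mu'(N)\le\mu'(H^\complement)=0$. The converse follows by symmetry. ∎

*Proof of Theorem 17.* The upper bound is Theorem 10. We prove the lower bound for each term of $\mathsf T$ separately.

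*The first term.* Put
$$
k=\Big\lfloor\frac1{24\lambda}\Big\rfloor-1,\qquad i_0=\Big\lfloor\log_2\frac M3\Big\rfloor,\qquad j_0=\Big\lfloor\log_2\frac1{9\epsilon}\Big\rfloor,\qquad D=i_0+j_0.
$$
Then $k\ge4\vee(48\lambda)^{-1}$, $j_0\ge5$ and $D\ge\frac14\log_2(M/\epsilon)$.

Let $\mathsf X$ be the complete $k$-ary tree of depth $D$, and let $\nu_0$ be the point mass at its root. Let $q$ propose each neighbour with probability $1/\{2(k+1)\}$, and otherwise propose the current vertex. Choose a path $x_0,\dots,x_D$ from the root to a leaf uniformly at random.

At $x_i$ the oracle returns $V2^{-|i-i_0|}$ with probability $1/V$, and $0$ otherwise. Off the path it returns $0$. The weights are at most $V$, so (4) holds. Moreover, $\pi(x_0)\ge2^{-i_0}/3\ge1/M$ and $\pi(x_D)\ge2^{-j_0}/3$.

To bound the gap, write $d_l=f(x_l)-f(x_{l-1})$. For $i>i_0$,
$$
\pi(x_i)^{1/2}|f(x_i)-f(x_{i_0})|\le\sum_{l=i_0+1}^i2^{-(i-l)/2}\pi(x_l)^{1/2}|d_l|,
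$$
and the symmetric inequality holds for $i<i_0$. Since $(1-2^{-1/2})^{-2}\le12$, Young's convolution inequality gives
$$
\mathrm{Var}_\pi(f)\le12\sum_l\{\pi(x_{l-1})\wedge\pi(x_l)\}d_l^2=24(k+1)\,\mathcal E(P,f).
$$
So the oracle is admissible for every choice of path.

Call a positive answer a *hit*. We may assume that the algorithm never calls at the root, at a vertex which has already given a hit, or at an ancestor of such a vertex, since it can simulate these calls. Successive hits then have increasing depths, so there are at most $D$ of them.

Fix the internal randomness of the algorithm. Its entire run, including the output, is determined by the set $J\subset\{1,\dots,n\}$ of times at which hits occur. For a given $J$ to occur with output $x_D$, the random leaf must be one specified vertex, and $|J|$ independent events of probability $1/V$ must occur. Therefore
$$
\mathbb P(\text{output}=x_D)\le k^{-D}\sum_{r=0}^D\binom nrV^{-r}\le4^{-D}\sum_{r=0}^D\frac1{r!}\Big(\frac{4n}{kV}\Big)^r\le4^{-D}e^{4n/(kV)}.
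$$
If $n\le kVD/16$, this is at most $3^{-D}\le2^{-j_0}/6$. For some path the error is then at least $2^{-j_0}/6>\epsilon$. Hence $n_*(\epsilon)>kVD/16$, which is at least a universal multiple of $V\lambda^{-1}\log(M/\epsilon)$.

*The second term.* If $S(\epsilon)<2V$, the first term suffices. Otherwise let $b=S(\epsilon)/2$. By Definition 9 there is $s\in[V,b]$ with $\delta:=\beta(s)>\epsilon^{s/b}\ge\epsilon$. Writing $y=\log(1/\epsilon)/\log(1/\delta)$, we have $sy>b$.

Take $\mathsf X=\{0,1\}$, let $q$ be uniform, and let $\nu_0$ be the point mass at $0$. At $0$ the oracle always returns $1$. At $1$ it returns $s$ with probability $p\in[0,\delta/s]$, and $1$ otherwise. Then
$$
\pi(0)=\psi(p):=\frac1{2+p(s-1)}\in[1/3,1/2].
$$
The gap is at least $1/2$. The only weight which can exceed $1$ is at most $s$ and has size-biased probability at most $\delta$. All these oracles are therefore admissible.

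An algorithm making at most $n$ calls outputs $0$ with probability
$$
\hat\psi(p)=\sum_{i=0}^na_i\binom nip^i(1-p)^{n-i}
$$
for some $a_i\in[0,1]$. Differentiation gives $|\hat\psi^{(j)}|\le(2n)^j$ for every $j\ge1$. On the other hand,
$$
|\psi^{(j)}|\ge\tfrac13\,j!\,(s/6)^j\ge(js/50)^j .
$$
If $n\le js/200$, it follows that $|(\psi-\hat\psi)^{(j)}|\ge(js/100)^j$ on $[0,\delta/s]$. By the mean value theorem, the $j$th finite difference of $\psi-\hat\psi$ with step $\delta/(js)$ has modulus at least $(\delta/100)^j$. That modulus is also at most $2^j\sup|\psi-\hat\psi|$. Thus
$$
\sup_{0\le p\le\delta/s}|\psi(p)-\hat\psi(p)|\ge(\delta/200)^j .
$$

Choose $j=1\vee\lfloor y/3\rfloor$, so that $j\ge y/6$. If $j=1$, the right-hand side exceeds $\epsilon/200$. Otherwise it is at least $\delta^{3j}\ge\epsilon$, because $\delta\le1/40$. In both cases
$$
n_*(\epsilon/200)>\frac{js}{200}\ge\frac{S(\epsilon)}{2400}.
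$$
Since $n_*$ is nonincreasing, the two lower bounds combine to give the result. ∎

## Appendix C. Proofs for Section 5

Let $\omega\ge0$ have mean one and satisfy $\mathbb E[\omega e^{\omega/B}]\le2$. For $0\le\tau\le1/B$, Jensen's inequality under the size-biased law gives $\mathbb E[\omega e^{\tau\omega}]\le2^{\tau B}$. Hence $\mathbb E[e^{\tau\omega}]\le1+\tau2^{\tau B}$. The average $\bar\omega$ of $N$ independent copies therefore satisfies, for $0\le s\le N/B$,
$$
\mathbb E[\bar\omega e^{s\bar\omega}]=\mathbb E[\omega e^{s\omega/N}]\,\mathbb E[e^{s\omega/N}]^{N-1}\le2^{sB/N}\exp\big(s2^{sB/N}\big).\tag{6}
$$

*Proof of Proposition 18.* Let $B_N=3+B/N$. At $s=1/B_N$, the right-hand side of (6) is at most $2^{s(B/N+3)}=2$. Apply Theorem 8 with $B_N$ in place of $B$ and $V=5B_N$. ∎

*Proof of Proposition 19.* Lemma 5 holds with the same proof. Put $\zeta=\lambda/30$ and
$$
\mathsf C=\{w_t\le2\text{ for all }t\},\qquad\varphi=\exp\Big(\zeta\sum_t(v_t+2)\mathbb I\{w_t>2\}\Big).
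$$
We show that this is a core with $\kappa=\lambda/144$ and $\theta=\lambda/300$. The result then follows from Theorem 3, since $\|d\nu/d\mu\|_2\le\sqrt M$ and $\nu(\varphi)\le5M/4$.

Let $\eta_t=\sup_x\mathbb E[W_te^{2\zeta W_t};W_t>2]$. By (6) with $s=N/(2B)$,
$$
\eta_t\le e^{-2(s-2\zeta)}\sqrt2\,e^{\sqrt2s}\le2e^{-N/(4B)}.
$$
Thus $\sum_t\eta_t\le2Te^{-5T}\le1/50$.

*(C3).* We have $\int_{\mathsf C^\complement}\varphi\,d\mu\le\prod_t(1+\eta_t)-1\le0.021$, while $\mu(\mathsf C)\ge0.98$.

*(C2).* The three observations in the proof of Proposition 7 apply to each factor, with $V=2$. By independence, each move multiplies $\varphi$ in expectation by at most $\prod_t(1+2\zeta\eta_t)\le1+\zeta/20$. Outside $\mathsf C$ some weight exceeds $2$, and the bound for $R$ improves to
$$
\exp\big(\zeta/25-0.98\,\zeta e^{-2\zeta}\big)\le1-0.8\,\zeta .
$$
Averaging over the four components of $K$ gives (C2) with $\theta=\zeta/10$.

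*(C1).* Let $\bar f(x)$ be the mean of $f$ under $\mu_x(\cdot\mid\mathsf C)$. With probability at least $0.98$, all the weights drawn by $G$ are at most $2$. Conditionally on this event, $G$ acts on $\mathsf C$ as a product of kernels $G'_t$.

Each $G'_t$ leaves $\mu_{x,t}(\cdot\mid w_t\le2)$ invariant and dominates $0.49$ times that law. It therefore has norm at most $0.51$ on centred functions, and so does the tensor product. It follows that
$$
\mathcal E(G,f)\ge\frac25\int_{\mathsf C}(f-\bar f)^2d\mu .
$$

Next let $\mathsf C_0=\mathsf C\cap\{\prod_tw_t\le4\}$. Jensen's inequality gives $\mathbb E[\omega^2]\le B$, so $\mathbb E[W^2]\le(1+B/N)^T\le e^{1/20}$. By Markov's inequality, $\mu_x(\mathsf C_0)\ge0.98-e^{1/20}/4\ge2/3$. Let $\bar f_0(x)$ be the mean of $f$ under $\mu_x(\cdot\mid\mathsf C_0)$. The argument for (2), applied on $\mathsf C_0$, gives
$$
\mathcal E(\tilde P,f)\ge\frac\lambda9\mathrm{Var}_\pi(\bar f_0).
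$$

Finally, $(\bar f-\bar f_0)^2\le\frac32\int_{\mathsf C}(f-\bar f)^2d\mu_x$, and so $\int_{\mathsf C}(f-\bar f_0)^2d\mu\le\frac52\int_{\mathsf C}(f-\bar f)^2d\mu$. Therefore
$$
\int_{\mathsf C}(f-\pi(\bar f_0))^2d\mu\le2\int_{\mathsf C}(f-\bar f_0)^2d\mu+2\mathrm{Var}_\pi(\bar f_0)\le\frac{18}\lambda\big\{\mathcal E(G,f)+\mathcal E(\tilde P,f)\big\}.
$$
Lemma 5 now gives (C1). ∎
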